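# Half a Turn of Preview: Minimax Tracking of Slightly Infeasible Paths by Uncertain Dubins Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wheel slip can raise the turning radius that a planar Dubins vehicle can guarantee above the radius of its planned path. This paper determines how closely such paths can be followed by a deterministic controller that measures the pose exactly and sees a length $L$ of the path ahead. Lengths are in units of the guaranteed turning radius, and paths have unlimited length and radius of curvature at least $1-\delta$. For $\delta>0$ and a vehicle starting on the path, the minimax lateral error has order $\sqrt\delta+(\pi-L)_+$ whenever this quantity is small. Half a turn of preview is therefore a sharp threshold. For fixed $m\pi<L<(m+1)\pi$ with integer $m\ge1$, the error is asymptotic to $\sqrt{4m\delta/(2m-1)}$ as $\delta\to0$. For $\delta=0$, small initial errors can be removed with small overshoot on all paths if and only if $L\ge\pi$. The upper bounds are attained by sliding mode controllers.

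## 1. Introduction

Planners for cars and fixed-wing aircraft often return arcs of exactly the minimum turning radius, because shortest paths use them (Dubins (1957)). Such a plan has no margin. The slightest loss of steering authority makes it infeasible, and the question becomes how far the vehicle must stray from it.

Existing guarantees concern feasible references. Balluchi et al. (1996) gave a sliding mode path tracking controller for the undisturbed vehicle. Jha et al. (2019), Mera et al. (2020) and Ríos et al. (2024) studied tracking under disturbances. Xue and Yong (2026) extended the controller of Balluchi et al. to bounded speed and turn rate disturbances. If $R$ is the nominal turning radius and $R_*$ is the radius guaranteed under disturbances, their result requires a path radius of at least $2R_*-R$. Under any disturbance, this excludes the Dubins paths of radius $R$ that motivate the problem.

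On the geometric side, Bereg and Kirkpatrick (2005) found the width above which every corridor, known in advance, can be traversed with unit curvature. Saldanha and Zühlke (2016), continuing Dubins (1961), showed that the deformations of a curvature-constrained curve depend on whether its heading varies by less than, exactly, or more than $\pi$. We borrow this distinction and their device of grafting straight segments into a curve. Chains of half circles, which drive our lower bounds, are the abnormal extremals of the Dubins problem (Kaya (2017)). None of these works bounds the tracking error in terms of the radius deficit or the preview.

*Contributions.* We solve the minimax tracking problem for paths whose radius falls short of $R_*$ by a small fraction $\delta>0$, with no limit on their length.

1. With at least half a turn of preview, the error is of order $\sqrt\delta$. With less, it has a floor that does not vanish with $\delta$ (Theorem 1).
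2. For previews beyond half a turn that are not whole multiples of it, we find the exact leading constant as $\delta\to0$. It depends only on the number of whole half turns in view (Theorem 2).

We also show that at $\delta=0$ the same threshold decides whether tracking can be both stable and convergent (Theorem 3). The lower bounds apply to all deterministic controllers.

## 2. Problem Formulation

*System Model.* We use the model of Xue and Yong (2026). With $T(\theta)=(\cos\theta,\sin\theta)$ and $N(\theta)=(-\sin\theta,\cos\theta)$, the position $z$ and heading $\theta$ satisfy

$$\dot z=(1+d_1)\,v\,T(\theta),\qquad \dot\theta=(1+d_2)\,\omega,\qquad |\omega|\le v/R. \tag{1}$$

Here $v>0$ is constant, and the disturbances are measurable with $|d_i(t)|\le\bar d_i<1$. Let $\lambda$ be the distance traveled and $u=d\theta/d\lambda$. Full steering always gives $|u|\ge1/R_*$, where

$$R_*=R\,\frac{1+\bar d_1}{1-\bar d_2}.$$

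The constant disturbance $(\bar d_1,-\bar d_2)$ forces $|u|\le1/R_*$. **Lengths are measured in units of $R_*$ from now on.**

*Path Tracking Objective.* Fix a radius deficit $\delta\in[0,1/2]$ and let $r=1-\delta$.

**Assumption 1** (Admissible Paths). The reference $\hat g:[0,\infty)\to\mathbb R^2$ is parametrized by arc length. Its heading $\hat\theta$ is Lipschitz, and its curvature $\kappa=\hat\theta'$ satisfies $|\kappa|\le1/r$ almost everywhere.

For paths planned with the nominal radius, $\delta=(\bar d_1+\bar d_2)/(1+\bar d_1)$. We extend $\hat g$ to $s<0$ by its tangent ray. The foot point $\hat s$ is the continuous solution of $\langle z-\hat g(\hat s),T(\hat\theta(\hat s))\rangle=0$ that starts at $0$, so the path may cross itself. The lateral and heading errors are

$$\tilde y=\langle z-\hat g(\hat s),N(\hat\theta(\hat s))\rangle,\qquad\tilde\theta=\theta-\hat\theta(\hat s).$$

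While $|\tilde y|<r$ and $|\tilde\theta|<\pi/2$, they obey

$$\frac{d\tilde y}{d\hat s}=(1-\kappa\tilde y)\tan\tilde\theta,\qquad \frac{d\tilde\theta}{d\hat s}=\frac{u(1-\kappa\tilde y)}{\cos\tilde\theta}-\kappa. \tag{2}$$

A *controller with preview* $L\in[0,\infty]$ is a deterministic causal rule that uses the past poses and the reference up to length $L$ beyond the foot point. Thus, for a fixed disturbance and initial pose, two references that agree on $[0,s+L]$ produce the same motion until $\hat s$ reaches $s$. Sliding modes are understood in the sense of Filippov.

**Problem 1.** For a vehicle starting with $(\tilde y,\tilde\theta)=(0,0)$, determine

$$E(\delta,L)=\inf_{\text{controllers}}\ \sup_{\hat g,\,d_1,\,d_2}\ \sup_{t\ge0}|\tilde y(t)|,$$

where a run in which $|\tilde y|$ reaches $1/4$ counts as an infinite error.

The function $E$ is nondecreasing in $\delta$ and nonincreasing in $L$.

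## 3. Main Results

Our controllers build, from the visible part of the reference, a *plan*. This is a unit-speed curve from the initial pose with a 1-Lipschitz heading $\theta_p(\lambda)$. They execute it with the sliding mode law (cf. Utkin (1992))

$$\omega=-\frac vR\,\operatorname{sign}\bigl(\theta-\theta_p(\lambda)\bigr). \tag{3}$$

Since full steering gives $|u|\ge1\ge|\theta_p'|$, the quantity $|\theta-\theta_p|$ never increases. It starts at zero, so the vehicle follows the plan exactly under every disturbance. In particular, $E(0,L)=0$. All proofs are in the Appendix.

### 3.1 The Half-Turn Threshold

**Theorem 1** (Order of the Minimax Error). *There are absolute constants $c,C>0$ with the following property. For $0<\delta\le1/2$ and $L\in[0,\infty]$, let $\Phi=\sqrt\delta+(\pi-L)_+$. Then $E(\delta,L)\ge c\,\Phi$. If $\Phi\le c$, then also $E(\delta,L)\le C\,\Phi$.*

For $L<\pi$, the minimax error is thus discontinuous at $\delta=0$. The reason is that a deficit produces a drift of order $\delta$ per turn. Along a chain of alternating half circles, the vehicle can cancel this drift only at second order, by swinging sideways with amplitude of order $\sqrt\delta$. If it cannot see the end of the current half circle, the path can adjust that arc and defeat the swing.

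**Remark 1.** To avoid chattering, the sign in (3) may be replaced by a saturation with boundary layer width $\phi$ (Slotine and Li (1991)). The upper bound of Theorem 1 then holds with $\delta+\phi$ in place of $\delta$; see Section 6.3.

### 3.2 The Value of Each Half Turn

**Theorem 2** (Exact Leading Constant). *Let $m\ge1$ be an integer and fix $L$ with $m\pi<L<(m+1)\pi$. As $\delta\to0^+$,*

$$E(\delta,L)=\sqrt{\frac{4m}{2m-1}\,\delta}+O(\delta^{2/3}), \tag{4}$$

*with an implied constant depending on $L$. Moreover, $E(\delta,\infty)=(1+o(1))\sqrt{2\delta}$.*

To leading order, seeing $1.99$ half turns is no better than seeing $1.01$. Seeing the entire path improves on either only by a factor $\sqrt2$.

### 3.3 Stabilization Without Margin

**Theorem 3** (Stability and Convergence at Zero Deficit). *Let $\delta=0$. There are absolute constants $c,C>0$ such that the following hold.*

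1. *If $L\ge\pi$, there is a controller that, from any initial error of norm $\rho\le c$, keeps $|\tilde y|\le C\rho^{1/2}$ and $|\tilde\theta|\le C\rho^{1/4}$. Both errors vanish once $\hat s\ge2\pi$. This holds for all admissible paths and disturbances.*
2. *Let $L<\pi$ and let the initial error be $(0,-\rho)$, with $0<\rho\le c(\pi-L)$. For every controller there are an admissible path and a constant disturbance for which either $|\tilde y|$ exceeds $c(\pi-L)$ or the errors do not converge to zero.*

**Remark 2.** Part 2 also applies to the undisturbed Dubins car. It does not contradict Balluchi et al. (1996) or Xue and Yong (2026), whose paths have finitely many changes of curvature sign.

## 4. Illustrative Example

Consider alternating half circles of radius $r$ with centers $(2ri,0)$. Unit circles with centers $(2ri,(-1)^i\sqrt{1-r^2})$ are tangent in succession. With the signs chosen to cut each bend, they form a feasible curve whose lateral error is $\sqrt{1-r^2}-\delta\approx\sqrt{2\delta}$. Theorem 2 says that, to leading order, no path known in advance requires more.

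For a sense of scale, take a path planned with $R=10$ m and let $\bar d_1=\bar d_2=0.005$. Then $R_*$ exceeds $R$ by only $0.10$ m, and half a turn is $31.7$ m. The table evaluates the leading terms in Theorem 2; it does not report simulations.

| Whole half turns in view | 1 | 2 | 3 | all |
|---|---|---|---|---|
| Leading term of the minimax error | 2.02 m | 1.65 m | 1.56 m | 1.42 m |

## 5. Conclusions

For planar paths of unlimited length with a small radius deficit, the least worst-case error is governed by the square root of the deficit and by the number of half turns in view. The absolute constants and the range of validity of (4) were not computed. When $L$ is a positive multiple of $\pi$, we determined the order of the error but not its leading constant. That constant and the three-dimensional problem remain open.

## 6. Appendix

The letters $c$ and $C$ denote small and large positive constants that may change from line to line. They are absolute, except in the arguments for Theorem 2, where they may depend on $m$ and $L$.

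### 6.1 Building Plans

Let $\psi(\sigma)=\hat\theta(r\sigma)$. This function is 1-Lipschitz, and it is the heading of the reference enlarged by the factor $1/r$. Our plans are edited copies of this enlarged curve.

Each plan comes with a continuous nondecreasing matching $\lambda\mapsto\sigma(\lambda)$. Its *offset* is $z(\lambda)-\hat g(r\sigma(\lambda))$. On unedited stretches, the offset drifts at rate $\delta\,T(\psi)$.

**Lemma 1.** *If the offset has norm at most $1/16$ throughout, then at each time $|\tilde y|$ and $|\hat s-r\sigma|/2$ are at most that norm.*

*Proof.* On $|s-r\sigma|\le3/16$, the function $s\mapsto|z-\hat g(s)|^2/2$ has second derivative at least $1/2$. Its derivative at $r\sigma$ is bounded by the norm of the offset. It therefore has a unique minimizer within twice that norm of $r\sigma$. The minimizer moves continuously, so it equals $\hat s$. ∎

A *repair by $w\in\mathbb R^2$* of an interval $I$ replaces the heading on $I$ by another 1-Lipschitz function with the same end values, so that $\int T$ increases by $w$. The length may change. A repair shifts all later offsets by $w$. Its *cost* is the largest distance between the new and old pieces, started at the same point, under a matching that preserves endpoints.

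We use two basic edits.

- If the heading takes both values $\pm\pi/4$, inserting straight segments there realizes any $w$ in the cone $\mathcal K=\{w_1\ge|w_2|\}$, at cost $O(|w|)$.
- A *tent* of height $h$ is a heading that leaves a base value $\alpha$ with slope $\pm1$, reaches $\alpha\pm h$, and returns with the opposite slope. Its displacement is $4\sin(h/2)\,T(\alpha\pm h/2)$.

For an interval $J$, let $\mu_\pm(J)=\int_J(1\mp\psi')$, the unused left and right steering. Fix a scale $0<\ell\le c$. We call an interval $I$:

- *alternating* if it contains non-overlapping intervals $J_1<J_2<J_3$, spanning a length at most $\pi$, with $\mu_\pm(J_1),\mu_\mp(J_2),\mu_\pm(J_3)\ge\ell$ for one choice of sign;
- *wide* if $\max_I\psi-\min_I\psi\ge\pi+\ell$;
- *nearly wide* if $\max_I\psi-\min_I\psi\ge\pi-6\ell$;
- *flexible* if it is alternating or wide.

**Lemma 2** (Repairs). *Let $\psi$ be any 1-Lipschitz heading and let $|w|\le c\ell^2$. A flexible interval has a repair by $w$ of cost $O(|w|/\ell)$. A nearly wide interval has one of cost $O(\ell)$.*

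*Proof.* Assume $w\ne0$.

*Wide intervals.* Rotate so that $\psi$ takes the values $\pm(\pi+\ell)/2$. At each of them, insert a straight segment of length $|w|/\sin(\ell/2)$. Together these add $(-2|w|,0)$, and the remainder lies in $\mathcal K$.

*Nearly wide intervals.* Rotate so that $\psi$ takes the values $\pm(\pi/2-3\ell)$. At each of them, insert a tent of height $12\ell$ pointing away from zero. Together these add $(-8\sin6\ell\sin3\ell,0)$. The remainder lies in $\mathcal K$ and has norm $O(\ell^2)$.

*Alternating intervals.* By reflection, take the signs $(+,-,+)$. Let $[a,b]$ be the span of the $J_j$, and put $k=\psi'$ and $b'=b-2|w|$. Truncate $J_3$ at $b'$, which leaves $\mu_+(J_3)\ge\ell/2$. Define

$$f_1=\frac{(1-k)\mathbf 1_{J_1}}{\mu_+(J_1)},\qquad f_2=-\frac{(1+k)\mathbf 1_{J_2}}{\mu_-(J_2)},\qquad f_3=\frac{(1-k)\mathbf 1_{J_3}}{\mu_+(J_3)}.$$

Then $\|f_j\|_1=1$ and $|f_j|\le4/\ell$. For $0<\Lambda\le\ell/2$ and convex weights $t_j$, the curvature $u=k+\Lambda\sum t_jf_j$ lies in $[-1,1]$.

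Solve (2) relative to the old piece, with this $u$ and zero error at $a$. By Gronwall's inequality, the error $X=(\tilde y,\tilde\theta)$ is $O(\Lambda)$ and

$$X(b')=\Lambda\sum t_jg_j+O(\Lambda^2). \tag{5}$$

Here $g_j=(y,y')(b')$, where $y''+k^2y=f_j$ with zero data at $a$.

We claim that the triangle with vertices $g_j$ contains a disk of radius $c_1\ell$ about $0$, for an absolute $c_1>0$. For a unit vector $\xi$, we have $\langle\xi,g_j\rangle=\int pf_j$, where $p''+k^2p=0$ and $(-p',p)(b')=\xi$. Write $(p,p')=A(\sin\chi,\cos\chi)$. Then $A\ge e^{-\pi/2}$ and $\cos^2\chi\le\chi'\le1$.

So $\chi$ is nondecreasing and varies by at most $\pi$. Hence $p$ changes sign at most once, and $pf_j\ge0$ everywhere for some $j$. The set where $|\sin\chi|\le\ell/32$ has measure at most $\ell/8$, so it carries at most half the mass of $|f_j|$. Thus $\int pf_j\ge e^{-\pi/2}\ell/64$, which proves the claim.

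Parametrize the disk by barycentric coordinates. For $\Lambda\le c\ell$, (5) and Brouwer's theorem show that $X(b')$ attains every value of norm at most $c_1\ell\Lambda/2$.

Finally, follow the straight line backward from the desired terminal pose. It meets the normal at $b'$ after a positive distance $O(|w|)$, with errors $O(|w|)$. Reach these errors with $\Lambda=C|w|/\ell$, and finish along the line. ∎

Call $\sigma$ a *peak* if $\psi(\sigma)\ge\psi(\sigma\pm\ell)$ for both signs, and a *valley* if both inequalities are reversed. Either is a *corner*. At a valley,

$$\mu_+([\sigma-\ell,\sigma])\ge\ell,\qquad\mu_-([\sigma,\sigma+\ell])\ge\ell, \tag{6}$$

and the signs are exchanged at a peak.

**Lemma 3** (Structure of Paths).

(a) *For every $a$, there is an integer $j$ with $0\le j\ell\le\pi$ such that $[a+j\ell,\,a+j\ell+\pi-2\ell]$ is alternating or nearly wide.*

(b) *If $[a,a+\pi+6\ell]$ is not flexible, there is a corner $a+j\ell$ with $j$ an integer and $\ell\le j\ell\le\pi+5\ell$.*

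(c) *If $\sigma_0$ is a valley and $[\sigma_0-\ell,\sigma_0+\pi+7\ell]$ is not flexible, there is a peak $\sigma_1$ with $|\sigma_1-\sigma_0-\pi|\le6\ell$. On $[\sigma_0,\sigma_1]$, we have $\psi(\sigma)=\psi(\sigma_0)+\sigma-\sigma_0+O(\ell)$. The mirror statement holds for a peak.*

*Proof.* Use the grid $a+j\ell$. Along a stretch of the grid without corners, the values of $\psi$ are strictly monotone. If they increase, each cell has $\mu_-\ge\ell$.

(a) Choose $n$ with $\pi-5\ell<n\ell\le\pi-4\ell$. If a grid point $\sigma$ with $1\le j\le n+1$ is a corner, let $J=[\sigma+\ell,\sigma+(n+1)\ell]$. Otherwise let $J=[a+\ell,a+(n+1)\ell]$.

If one of $\mu_\pm(J)$ is less than $\ell$, then $\psi$ changes by more than $\pi-6\ell$ across $J$. If not, $J$ forms an alternating triple with the two cells at the corner, by (6), or with the two cells adjacent to $J$. The total length is at most $\pi-2\ell$.

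(b) Choose $n$ with $\pi+3\ell\le n\ell<\pi+4\ell$. Suppose that no grid point with $1\le j\le n+1$ is a corner, and say the grid values increase. Split $[a+\ell,a+(n+1)\ell]$ at a grid point into two parts shorter than $2$. Each part lies between two cells with $\mu_-\ge\ell$, so each has $\mu_+<\ell$. Then $\psi$ increases by more than $n\ell-2\ell\ge\pi+\ell$, a contradiction.

(c) By (6), $J=[\sigma_0+\ell,\sigma_0+\pi-\ell]$ has $\mu_+(J)<\ell$. This gives the formula for $\psi$ on $J$, and shows that $\psi$ strictly increases across each cell in $J$. Apply (b) with $a=\sigma_0+\ell$. The first corner on that grid is a peak and lies beyond $\sigma_0+\pi-2\ell$. ∎

### 6.2 An Inequality for All Controllers

Fix the disturbance $(\bar d_1,-\bar d_2)$, so that $|u|\le1$. Let $0<\eta\le1$, $\epsilon\le c\eta$ and $\delta\le\epsilon^2$. Throughout this subsection, suppose that a controller, started from a given error of norm at most $\epsilon$, keeps $|\tilde y|\le\epsilon$ on every admissible path.

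We use paths made of arcs $A_0,A_1,\dots$ of radius $r$. Arc $A_i$ has center $o_i$, turns in direction $\varsigma_i=(-1)^i$, and subtends the angle $\pi+\beta_i$, where $|\beta_i|\le3\epsilon$. Let $\tau_i$ and $\nu_i$ be its unit tangent and inward normal at its start. Its *sample point* is a quarter turn later, where the tangent is $\nu_i$ and the outward normal is $\tau_i$. The reference begins at the sample point of $A_0$.

*Heading bounds.* We have $d\tilde y/d\lambda=\sin\tilde\theta$ and $|d\tilde\theta/d\lambda|\le3$. A value $|\sin\tilde\theta|=A$ therefore forces $\tilde y$ to change by at least $A^2/6$. Hence

$$\tilde\theta^2\le C\epsilon. \tag{7}$$

By (2), $\varsigma_i\,d\tilde\theta/d\hat s\le C\epsilon$ on $A_i$. Since $|\tilde y|\le\epsilon$, integrating over a unit length gives two bounds on $A_i$:

$$\varsigma_i\tilde\theta\ge-C\epsilon\ \text{ at distance}\ge1\text{ from its end},\qquad \varsigma_i\tilde\theta\le C\epsilon\ \text{ at distance}\ge1\text{ from its start}. \tag{8}$$

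*Turning circles.* While the foot point is on $A_i$, let $e=z+\varsigma_iN(\theta)-o_i$. This is the center of the vehicle's turning circle relative to $o_i$, a classical quantity in Dubins geometry. It satisfies $de/d\lambda=(1-\varsigma_iu)T(\theta)$.

At the sample point, write $e=e_i=a_i\tau_i+b_i\nu_i$. Then

$$a_i=-\varsigma_i\tilde y+1-\cos\tilde\theta-\delta,\qquad b_i=-\varsigma_i\sin\tilde\theta .$$

By (8), and by the initial condition when $i=0$, we have $|b_i|\le C\epsilon$ and $|a_i|\le\bar\epsilon:=\epsilon+C\epsilon^2$.

The path will react to an early estimate of $a_i$. For $i\ge1$, let $\hat a_i$ be the value of $\langle e,\tau_i\rangle$ when the foot point is $\eta/2$ past the start of $A_i$, clipped to $[-\bar\epsilon,\bar\epsilon]$. Put $\hat a_0=a_0$ and $q_i=|\hat a_i-a_i|\le2\bar\epsilon$.

**Lemma 4.** *There is an absolute $c_0>0$ such that, for all $i\ge0$,*

$$b_{i+1}-b_i\ge2\delta-a_i\beta_i-\tfrac14(a_i+a_{i+1})^2+c_0\eta\,q_{i+1}-C\epsilon\,(a_i^2+a_{i+1}^2+\beta_i^2). \tag{9}$$

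*Proof.* Reflect and rotate so that $A_i$ turns left and $\tau_{i+1}=T(0)$. Let $D$ be the vector from the vehicle's left turning center at sample point $i$ to its right turning center at sample point $i+1$. Then $D=2r\nu_{i+1}+e_{i+1}-e_i$. Its components along $\tau_{i+1}$ and $\nu_{i+1}$ are

$$D_1=a_{i+1}+a_i\cos\beta_i+b_i\sin\beta_i,\qquad D_2=2r+b_{i+1}-b_i\cos\beta_i+a_i\sin\beta_i .$$

We have $|D|\le D_2+D_1^2/(2D_2)$ and $D_2=2+O(\epsilon)$. So (9) follows by expansion once we show that

$$|D|\ge2+c_0\eta\,q_{i+1}. \tag{10}$$

Let $\alpha$ be the largest vehicle heading between the two sample points, attained at $\lambda^*$. By (7), $0\le\alpha-\theta\le2$ there. Follow the left center until $\lambda^*$, and the right center afterward. The jump between them is $-2N(\alpha)$, so

$$\langle D,-N(\alpha)\rangle=2+\int_{\lambda<\lambda^*}(1-u)\sin(\alpha-\theta)\,d\lambda+\int_{\lambda>\lambda^*}(1+u)\sin(\alpha-\theta)\,d\lambda\ \ge2 .$$

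Suppose first that $\alpha\ge-\eta/8$. Between the measurement of $\hat a_{i+1}$ and the sample point of $A_{i+1}$, (8) gives $\theta\le-\eta/2+C\epsilon\le-\eta/4$. This stretch therefore comes after $\lambda^*$. It contributes at least $\sin(\eta/8)\int|de|\ge\sin(\eta/8)\,q_{i+1}$, which gives (10).

Suppose instead that $\alpha<-\eta/8$. The vector $D$ makes an angle $O(\epsilon)$ with $-N(0)$, and hence an angle at least $\eta/16$ with $-N(\alpha)$. Then $|D|\ge2/\cos(\eta/16)\ge2+c\eta^2$. This also gives (10), since $q_{i+1}\le\eta$. ∎

*What the path may choose.* Let $m\ge0$ be an integer with $L<(m+1)\pi$, and take $\eta=\min\{1,(m+1)\pi-L\}$. When $\hat a_i$ is measured, the controller has seen at most the length $(m+1)\pi-\eta/2$ from the start of $A_i$. The arc $A_{i+m}$ ends at least $(m+1)\pi-C\epsilon$ from that start, so its end has not been seen. We may therefore build the path inductively, **choosing $\beta_{i+m}$ as a function of $\hat a_i$.**

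### 6.3 Proof of Theorem 1

*Lower bound of order $\sqrt\delta$.* Take $\eta=1$ and all $\beta_i=0$, which is a fixed path. The $b_i$ are bounded, so (9) forces

$$2\delta\le\epsilon^2+C\epsilon^3 \tag{11}$$

whenever an error $\epsilon\in[\sqrt\delta,c]$ is achievable. Hence $E(\delta,\infty)\ge\sqrt{2\delta}-O(\delta)$ for small $\delta$. By monotonicity, $E(\delta,L)\ge c\sqrt\delta$ for all $\delta$ and $L$.

*Lower bound of order $\pi-L$.* Let $L<\pi$, take $m=0$, and suppose that the error $\epsilon=c\eta$ is achievable. By monotonicity, we may assume $\delta\le\epsilon^2$. Choose $\beta_i=-2\hat a_i$. Then

$$-a_i\beta_i\ge2a_i^2-C\epsilon q_i,\qquad\beta_i^2\le8a_i^2+C\epsilon q_i .$$

For $c$ small, (9) yields $b_{i+1}-b_i\ge2\delta+a_i^2-a_{i+1}^2+c_0\eta(q_{i+1}-q_i)$. Summing, and using $q_0=0$, gives

$$b_n+a_n^2\ge b_0+2n\delta\qquad\text{for all }n. \tag{12}$$

The left side is bounded and $\delta>0$, a contradiction. Hence $E(\delta,L)\ge c\eta\ge c(\pi-L)/\pi$.

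*Upper bound.* For later use, we allow an initial error of small norm $\rho$. The vehicle first turns at full rate to the heading $\psi(0)$, which leaves an offset $O(\rho)$. Set

$$\ell=K\sqrt{\delta+\rho}+(\pi-L)_+,$$

where $K$ is a large absolute constant.

Starting from $a=0$, the plan copies $\psi$. At each grid point $\sigma=a+j\ell$, it tests whether $[\sigma,\sigma+\pi-2\ell]$ is alternating or nearly wide. At the first success, it repairs this interval so that the offset vanishes at its right end. It then restarts with $a$ at that end.

By Lemma 3(a), each round covers a length at most $2\pi$. The offset at each test and the required vector $w$ are therefore $O(\delta+\rho)$, with a constant independent of $K$. For $K$ large, $|w|\le c\ell^2$. Lemma 2 applies, and the offset is always $O(\ell)$. By Lemma 1, so is $\tilde y$.

At a test, Lemma 1 gives $\hat s\ge r\sigma-C(\delta+\rho)$. Since $L\ge\pi-\ell$, the tested interval is visible, so the controller has preview $L$. Taking $\rho=0$ proves the theorem. ∎

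For Remark 1, the saturated law keeps $|\theta-\theta_p|\le\phi$. This adds a drift of rate at most $\phi$ to the vehicle's offset. Choose $w$ to cancel the offset measured at the test together with the predicted drift across the interval. The offset at each test is then $O(\delta+\phi)$, and the same argument applies.

### 6.4 Proof of Theorem 2

*Lower bound.* Suppose that an error $\epsilon\in[\sqrt\delta,3\sqrt\delta]$ is achievable, with $\delta$ small. Choose $\beta_0=\dots=\beta_m=0$, and $\beta_{i+m}=-\hat a_i/(2m)$ for $i\ge1$.

Put $x_i=a_i/\bar\epsilon\in[-1,1]$ and $s_i=1-x_ix_{i+1}$. Then

$$\tfrac14(x_i+x_{i+1})^2\le1-\tfrac12s_i,\qquad 1-x_{i-m}x_i\le\sum_{j=i-m}^{i-1}s_j .$$

The second inequality is affine in each variable, and it is clear when all variables are $\pm1$. Each $s_j$ occurs in at most $m$ of these sums. Therefore

$$\sum_{m<i\le n}\Bigl[\tfrac14(x_i+x_{i+1})^2-\frac{x_{i-m}x_i}{2m}\Bigr]\le\Bigl(1-\frac1{2m}\Bigr)n+O(m).$$

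Now sum (9). Replacing $\hat a_{i-m}$ by $a_{i-m}$ in $a_i\beta_i$ costs at most $\bar\epsilon q_{i-m}$. Apart from boundedly many terms, this is absorbed by the terms $c_0\eta q_j$. Divide by $n$ and let $n\to\infty$ to obtain

$$2\delta\le\Bigl(1-\frac1{2m}\Bigr)\epsilon^2+C\epsilon^3 .$$

Hence $E(\delta,L)\ge\sqrt{4m\delta/(2m-1)}-O(\delta)$.

*Upper bound.* With a large constant $K$ and then $\delta$ small, set

$$\epsilon^2=\frac{4m}{2m-1}\,\delta+K\delta^{7/6},\qquad \ell=4\epsilon\lceil\delta^{-1/6}\rceil\asymp\delta^{1/3}.$$

For small $\delta$ we have $\epsilon\le3\sqrt\delta$, so the implied constants in the construction do not depend on $K$. The plan alternates between two modes, starting in the first at $a=0$.

*Free at $a$, with zero offset.* Inspect $I=[a,a+\pi+6\ell]$. If $I$ is flexible, repair it so that the offset vanishes at its right end, and become free there. Otherwise, Lemma 3(b) gives a corner, and we enter the second mode.

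*At a corner $\sigma_0$.* Inspect $I=[\sigma_0-\ell,\sigma_0+m(\pi+7\ell)]$. If $I$ is flexible, repair it and become free in the same way. Otherwise, Lemma 3(c) gives corners $\sigma_0<\dots<\sigma_m$ of alternating type. Perform the block maneuver below, and continue in this mode at $\sigma_m$.

Flexibility and corners are always tested on the unedited $\psi$. Each decision is made at the left end of $I$.

*The block maneuver.* Let $\varsigma_i=1$ at peaks and $\varsigma_i=-1$ at valleys. By Lemma 3(c), after a rotation,

$$\psi(\sigma_i)=\varsigma_i\frac\pi2+O(\ell),\qquad \int_{\sigma_0}^{\sigma_m}T(\psi)\,d\sigma=(2m,0)+O(\ell).$$

We cancel the drift over $[\sigma_0,\sigma_m]$ exactly, by a repair with vector $w=-\delta\int_{\sigma_0}^{\sigma_m}T(\psi)\,d\sigma$. This takes three steps.

*Step 1: place tents.* Since $\ell$ is a multiple of $4\epsilon$, the corner inequalities show that $\psi(\sigma+4\epsilon)-\psi(\sigma)$ takes both weak signs near $\sigma_i$. Hence $[\sigma_i-\ell,\sigma_i+\ell]$ contains an interval of length $4\epsilon$ with equal end headings. Replace $\psi$ there by the tent of height $2\epsilon$ pointing in direction $\varsigma_i$. If $\sigma_0$ already carries a tent from the preceding block, keep that tent instead.

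A new tent dominates $\psi$ in direction $\varsigma_i$, and the cosine decreases near $\pi/2$. This step therefore adds a vector of norm $O(\epsilon^2)$, whose first component is nonpositive and whose second component is $O(\epsilon^2\ell)$.

*Step 2: swing sideways.* Write the apex heading of tent $i$ as $\varsigma_i(\pi/2+\gamma_i)$, where $\gamma_i=O(\ell)$. Changing its height by $h_i=O(\epsilon)$ adds

$$2\int_0^{h_i}\bigl(-\sin(\gamma_i+t),\ \varsigma_i\cos(\gamma_i+t)\bigr)dt=\bigl(-2\gamma_ih_i-h_i^2,\ 2\varsigma_ih_i\bigr)+O(\epsilon\ell^2). \tag{13}$$

Take

$$(h_0,\dots,h_m)=\pm\epsilon\,(\tfrac12,1,\dots,1,\tfrac12),$$

with the sign chosen so that $\sum\gamma_ih_i\ge0$. All heights remain in $[\epsilon,3\epsilon]$, including at shared corners. The partial sums of $2\varsigma_ih_i$ equal $\pm\epsilon$ until the last, which is $0$. Moreover, $\sum h_i^2=(m-\frac12)\epsilon^2$.

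*Step 3: remove the surplus.* Let $w'$ be $w$ minus the vectors added so far. Since $\epsilon\ell^2=O(\delta^{7/6})$,

$$w_1'\ge(m-\tfrac12)\epsilon^2-2m\delta-C\delta^{7/6},\qquad|w_2'|\le C\delta^{7/6},\qquad|w'|\le C\epsilon\ell .$$

For $K$ large, $w'\in\mathcal K$. Realize it by straight segments inserted between $\sigma_0$ and $\sigma_1$, where the heading is $\pm\pi/4$.

*Error bound.* Each block cancels its own drift. The uncancelled drift therefore comes only from the stretch before a run of blocks and the stretch after it, and it is $O(\delta)$.

By (13), the offset between the tents of a block has norm at most $\epsilon+O(\epsilon\ell)$. Match each tent affinely to the interval it replaces. Both pieces have length $O(\epsilon)$ and direction constant up to $O(\ell)$. The offset along a tent thus stays within $O(\epsilon\ell)$ of the segment joining its end values, and it obeys the same bound.

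A flexible interval that follows a block may contain the block's last tent. That edit changes lengths, headings and the quantities $\mu_\pm$ by $O(\epsilon)=o(\ell)$. After trimming the $J_j$ by $O(\epsilon)$ if necessary, the edited interval is flexible at scale $\ell/2$. Lemma 2 thus applies to every flexible interval, with $|w|=O(\delta)$ and cost $O(\delta/\ell)=O(\delta^{2/3})$.

By Lemma 1,

$$|\tilde y|\le\epsilon+O(\delta^{2/3})=\sqrt{\frac{4m}{2m-1}\,\delta}+O(\delta^{2/3}).$$

Each inspected interval has length at most $m\pi+O(\ell)$, and the foot point lags its matched point by $O(\epsilon)$. The interval is therefore visible for small $\delta$, because $L>m\pi$. This proves (4).

For $L=\infty$, the upper bound holds for every $m$, and (11) gives the matching lower bound. ∎

### 6.5 Proof of Theorem 3

For part 1, run the controller of Section 6.3 with $\delta=0$ and $\ell=K\sqrt\rho$ for one round, and copy $\psi$ afterward. If $\rho=0$, copy $\psi$ from the start. The round ends by $\sigma=2\pi$ with zero offset and the correct heading. There is no drift, so both errors then remain zero. The lateral bound was proved in Section 6.3, and the heading bound follows from it by the argument for (7).

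For part 2, take $m=0$ and $\epsilon=c\eta$ in Section 6.2. Suppose that the controller keeps $|\tilde y|\le\epsilon$ on every admissible path. The given initial error has $b_0=\sin\rho>0$. With $\beta_i=-2\hat a_i$, inequality (12) gives $b_n+a_n^2\ge\sin\rho$ for all $n$. If the errors converged to zero, then $a_n$ and $b_n$ would too, a contradiction. ∎
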